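\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{The Low-Degree Conjecture is True\\ for Very Thin Boolean Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The counter-examples to the low-degree conjecture found by Buhai, Hsieh, Jain and Kothari, and later by Mao, are detected inside a thin strip of the input: a Boolean matrix with $\Theta(\log n)$ rows and exchangeable columns. For one row, the conjecture is known to hold. We ask how the number of rows limits the degree that a planted distribution can fool while staying detectable after noise.

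Consider $w\times n$ matrices with exchangeable columns, the uniform null, a fixed noise rate $\eps$, and $w=O(\log n)$. For computationally unbounded tests, we answer the question up to a factor polynomial in $w$. The critical degree is $\kappa=\E\min\{L^2,nL\}$, where $L$ is the density of the noise on one column. If the low-degree advantage vanishes at degree $\omega(w^2\kappa)$, then the noisy planted distribution approaches the null in total variation. If $w\to\infty$, then some distribution with zero advantage at degree $\Omega(\kappa/w^2)$ stays detectable.

In particular, the conjecture holds against all tests at every degree $D\to\infty$ when there are at most $\log_2 D$ rows. With $\beta\log_2 n$ rows, the critical degree is $n^{1-o(1)}$ exactly when $1/\beta$ is at most the Shannon capacity of the noise on one bit.

We also give a thinner efficient counter-example. For any fixed $\gamma\in(0,1)$, any prescribed polylogarithmic degree and a small enough constant noise rate, $\lceil\log^{\gamma}n\rceil$ rows suffice, with a distinguisher that runs in time $n^{1+o(1)}$.
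\end{abstract}

\newpage

\section{Introduction}

A standard way to argue that a testing problem is hard is to show that polynomials of low degree cannot solve it \cite{Hop18,KWB19}. Their performance is measured as follows.

\begin{definition}[Low-degree advantage]
For distributions $P$ (planted) and $Q$ (null) on a Boolean cube, $\Adv_{\le D}(P,Q)$ is the supremum of $|\E_Pg-\E_Qg|/\sqrt{\Var_Qg}$ over polynomials $g$ of degree at most $D$ with $\Var_Qg>0$. We call it the degree-$D$ LDA.
\end{definition}

Throughout, $Q$ is uniform. We write $T_\eps P$ for the law of a sample from $P$ in which each entry has been independently resampled with probability $\eps$. Hopkins \cite{Hop18} conjectured that if $P$ is invariant under relabeling and has bounded LDA, then efficient algorithms cannot tell $T_\eps P$ from $Q$.

\paragraph{Counter-examples in a strip}
Holmgren and Wein \cite{HW21} used error-correcting codes to show that symmetry is needed. Buhai, Hsieh, Jain and Kothari \cite{BHJK25} showed that it is not enough. Their random graph has zero LDA at degree $n^{1-O(\eps)}$ and is detected after noise in time $n^{O(\log n)}$. All of its structure lies in about $2\log_2n$ rows, where a column spells out a field element and the value of a hidden polynomial at that element. Mao \cite{Mao26} then obtained a polynomial-time counter-example at polylogarithmic degree. His test also reads $\Theta(\log n)$ rows.

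Buhai et al.\ further proposed a version of the conjecture for rectangular arrays, in which each mode is permuted separately. They refuted it with $3$-tensors that have $n$ slices of $\Theta(\log n)$ bits each. For matrices and polynomial time, it reads as follows.

\begin{conjecture}[Rectangular low-degree conjecture with $w=w(n)$ rows]\label{conj}
Fix $A>1$. Let $P$ be a distribution on $\{\pm1\}^{w\times n}$ that is invariant under permutations of rows and of columns. If $\Adv_{\le D}(P,Q)=O(1)$ for $D=\log^An$, then for every fixed $\eps\in(0,1)$, no polynomial-time algorithm distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$.
\end{conjecture}

\paragraph{Where the conjecture is known}
Hsieh, Kane, Kothari, Li, Mohanty and Tiegel \cite{HKK26} settled the case of one row. For any i.i.d.\ null of fixed bias, they proved that vanishing LDA at degree $O(\log n)$ makes $T_\eps P$ close to the null in total variation. Under exact moment matching, this case belongs to the study of bounded independence plus noise \cite{HLV18,DILV24}. Chen and Li proved total variation statements for a fixed graph of small treewidth planted in a sparse random graph \cite{CL26a}, and for eigenvalues under the GOE null \cite{CL26b}.

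With one row, a symmetric test sees a single number, the Hamming weight. With $w$ rows it sees a histogram with $2^w$ cells, and by $w=2\log_2n$ this histogram can hold a Reed--Solomon codeword. The range in between does not seem to have been studied.

\begin{center}
\emph{How high a degree can a matrix with $w$ rows and exchangeable columns fool,\\ while remaining detectable after noise?}
\end{center}

\subsection{Our Results}

Fix $\eps\in(0,1)$ and put $\rho=1-\eps$. Let $\mu$ be uniform on $\Sigma=\{\pm1\}^w$. We view a matrix as an element of $\Sigma^n$, so $Q=\mu^{\otimes n}$. Call $P$ \emph{exchangeable} if it is invariant under permutations of the columns. Noise multiplies each column entrywise by an independent $z\in\Sigma$ whose density with respect to $\mu$ is $L(z)=\prod_{i\le w}(1+\rho z_i)$. Define
\[
\kappa=\kappa(n,w,\eps)=\E_\mu\min\{L^2,\,nL\}.
\]
For unbounded tests, this number answers the question up to a factor $O(w^2)$ in either direction.

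\begin{theorem}[The critical degree; see Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:main}
Fix $\eps\in(0,1)$ and let $n\to\infty$.
\begin{enumerate}
\item Let $P$ be exchangeable and let $D/(w^2\kappa)\to\infty$. If $\Adv_{\le D}(P,Q)=o(1)$, then $\TV(T_\eps P,Q)=o(1)$. If $\Adv_{\le D}(P,Q)=O(1)$, then no test distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$.
\item Let $w\to\infty$ with $w=O(\log n)$. There is a distribution $P$, invariant under permutations of rows and of columns, with $\Adv_{\le D}(P,Q)=0$ for some $D=\Omega(\kappa/w^2)$ and $\TV(T_\eps P,Q)=1-o(1)$.
\end{enumerate}
\end{theorem}

We always have $\kappa\le\E_\mu L^2=(1+\rho^2)^w$, with equality when $w\le\log_2n$. So the degree needed in the first part is polynomially \emph{smaller} than the number of cells in the histogram. In particular, $w\le\log_2D$ gives $w^2\kappa\le D^{1-\Omega(1)}$ as $D\to\infty$.

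\begin{corollary}[Very thin matrices]\label{cor:thin}
For exchangeable $P$ and every fixed $\eps\in(0,1)$, both implications in Theorem \ref{thm:main}(1) hold whenever $D\to\infty$ and $w\le\log_2D$. In particular, Conjecture \ref{conj} holds for $w\le A\log_2\log n$, even against unbounded tests.
\end{corollary}

For unbounded tests the constant $A$ cannot be increased. Indeed, if $w\sim A'\log_2\log n$ with $A'>A$ and $\eps$ is small enough, then $\kappa/w^2=\omega(\log^An)$ and the second part applies.

\paragraph{Three phases}
Let $w\sim\beta\log_2n$ for a fixed $\beta>0$. Lemma \ref{lem:kappa} gives $\kappa=n^{\theta(\beta)+o(1)}$, where
\[
\theta(\beta)=\min_{1\le s\le2}\big\{2-s+\beta\Lambda(s)\big\},\qquad
\Lambda(s)=\log_2\frac{(1+\rho)^s+(1-\rho)^s}{2}.
\]
The function $\Lambda$ is strictly convex, and $\Lambda'(1)=1-h_2(\eps/2)$ is the capacity of the noise on one bit. Here $h_2$ is the binary entropy. Hence:
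\begin{itemize}
\item for $\beta\le1/\Lambda'(2)$, we have $\theta(\beta)=\beta\log_2(1+\rho^2)$;
\item for $1/\Lambda'(2)<\beta<1/\Lambda'(1)$, the exponent is strictly below both $\beta\log_2(1+\rho^2)$ and $1$;
\item for $\beta\ge1/\Lambda'(1)$, we have $\theta(\beta)=1$.
\end{itemize}
For $\eps=0.1$ the transitions are at $\beta\approx1.09$ and $\beta\approx1.40$. The second one is where a column becomes long enough to carry its own index through the noise. Before that point, every example that survives the noise has degree polynomially smaller than $n$. The same boundary occurs for the noisy shuffling channel of DNA storage \cite{SH21}, and $(1-\theta(\beta))/\beta$ is the soft-covering exponent of \cite{Hay11} at rate $1/\beta$.

\paragraph{Guessing fewer rows does not work}
The distinguisher of \cite{BHJK25} for graphs has the following form. It tries every ordered $w$-tuple of distinct vertices and applies a test $f$ to the $w\times(n-w)$ matrix of edges leaving the tuple. It accepts if any trial accepts. The test has $\E_Qf=o(n^{-w})$, so a union bound handles the null. Call any such procedure a \emph{$w$-row scan}, whatever the cost of $f$.

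\begin{corollary}[Row scans]\label{cor:scan}
For each $\eps\in(0,1)$ there is a constant $C$ with the following property. Let $P$ be a relabeling-invariant distribution on $n$-vertex graphs with zero degree-$D$ LDA against $G(n,1/2)$. If $D\ge Cw^2(1+\rho^2)^w\log n$, then every $w$-row scan accepts $T_\eps P$ with probability $o(1)$.
\end{corollary}

So at degree $n^{\Omega(1)}$ a successful scan needs $\Omega(\log n)$ rows. No change of code or decoder brings the number of trials below $n^{\Omega(\log n)}$.

\paragraph{An efficient counter-example with fewer rows}
The test in Theorem \ref{thm:main}(2) is an exhaustive search, so it does not contradict Conjecture \ref{conj}. One might guess that an efficient counter-example needs $\Omega(\log n)$ rows, in order to tell the columns apart. It does not.

\begin{theorem}[See Theorem \ref{thm:efficient}]\label{thm:main-efficient}
For all fixed $A>1$ and $\gamma\in(0,1)$, Conjecture \ref{conj} is false for $w=\lceil\log^\gamma n\rceil$. The distinguisher runs in time $n^{1+o(1)}$ and tolerates a constant noise rate depending on $A$ and $\gamma$.
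\end{theorem}

Here every possible column occurs $n^{1-o(1)}$ times. We hide a codeword in the signs of the correlations between constant-size sets of rows.

\paragraph{Overview of the proof}
Here is the intuition for $\kappa$. When $n$ is much larger than $2^w$, the Fourier coefficients of the histogram resemble independent Gaussians. The one indexed by $S\subseteq[w]$ keeps correlation $\rho^{|S|}$ after noise, and the squares of these correlations sum to $(1+\rho^2)^w$. For longer columns this sum is dominated by rare noise patterns with $L>n$, which single out the original column among all $n$. Such a column should be counted only once, and the minimum in $\kappa$ does this.

To prove Theorem \ref{thm:main}(1), we approximate the acceptance probability of a noisy test by a low-degree polynomial. The error must be small under $P$, about which we know only the LDA. We first set aside the columns whose noise has $L>n$. On the remaining columns we scale the signal by a complex parameter. The acceptance probability becomes a polynomial in this parameter that is bounded by $1$ on $[0,1]$. Symmetry gives a second bound on a disc of radius greater than $1$, in terms of an empirical mean and covariance that the LDA controls. A conformal map turns these two bounds into the approximation.

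The bound on the disc adapts an argument of Han and Niles-Weed \cite{HN24} for permutation mixtures to vectors that do not sum to zero. Gopalan and Yehudayoff \cite{GY20} applied related inequalities to bounded independence. Conformal maps were used for polynomial approximation on the cube by Eskenazis and Ivanisvili \cite{EI20}.

\subsection{Discussion}

\paragraph{How thin can an efficient counter-example be?}
We locate the threshold for unbounded tests only. For polynomial-time tests, $A\log_2\log n$ rows are too few and $\log^\gamma n$ rows are enough. We do not close this gap. With $O(\log\log n)$ rows, most of $\kappa$ comes from Fourier coefficients whose correlation after noise tends to zero. Using them appears to require codes with large dual distance that can be recognized quickly at a vanishing signal-to-noise ratio.

\paragraph{Is there a computational transition at $\log_2n$ rows?}
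For $w\sim\beta\log_2n$ with $\beta<1$, unbounded tests beat degree $n^{\Omega(1)}$. We know no polynomial-time test that beats a super-polylogarithmic degree in this range. It may be a good place to look for a true computational form of the conjecture.

\section{Low-Degree Polynomials vs All Tests}\label{sec:upper}

This section proves the first part of Theorem \ref{thm:main} in a non-asymptotic form. In this section and the next, $C$ and $c$ are positive constants that depend only on $\eps$ and may change from line to line.

\begin{theorem}\label{thm:upper}
Fix $\eps\in(0,1)$. Let $n,w,D\ge1$, let $P$ be an exchangeable distribution on $\Sigma^n$, and put $\delta=\Adv_{\le D}(P,Q)$. Every $f:\Sigma^n\to[0,1]$ satisfies
\[
\big|\E_{T_\eps P}f-\E_Qf\big|\le\delta\sqrt{\Var_Qf}+C(1+\delta)\,2^w\exp\Big(-\frac{cD}{w\kappa}\Big).
\]
\end{theorem}

\begin{remark}[A bounded number of rows]
For fixed $w$, the theorem gives $\TV(T_\eps P,Q)\le\delta/2+O((1+\delta)e^{-\Omega(D)})$, uniformly in $n$. Thus for the uniform null, any $D\to\infty$ can replace the logarithmic degree in the one-row theorem of \cite{HKK26}.
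\end{remark}

\subsection{Preliminaries}

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\widehat K(S)=\E_\mu K\chi_S$. Norms $\|\cdot\|_p$ of functions on $\Sigma^n$ are taken under $Q$. Since $\E_\mu[L\mathbf 1_{L<1/2}]\le1/2$, we have $1/4\le\kappa\le n$.

A function has \emph{column degree} at most $k$ if it is a sum of functions of at most $k$ columns each. Its degree is then at most $kw$. For such a function $g$ with $kw\le D$,
\begin{equation}\label{eq:transfer}
|\E_Pg-\E_Qg|\le\delta\sqrt{\Var_Qg},\qquad\text{and hence}\qquad \E_Pg\le(1+\delta)\|g\|_2 .
\end{equation}

\begin{fact}[Symmetrization and the Kahane--Khintchine inequality]\label{fact:kk}
If $\psi_1,\dots,\psi_m$ are independent centered Euclidean vectors of norm at most $b$, and $p\ge2$, then $(\E\|m^{-1/2}\sum_i\psi_i\|^p)^{1/p}\le2b\sqrt p$.
\end{fact}

\begin{fact}[Matrix Chernoff bound, {\cite[Section 5]{Tro12}}]\label{fact:chernoff}
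Let $\Gamma$ be a sum of independent positive semidefinite $q\times q$ matrices, each of norm at most $b$, with $\|\E\Gamma\|\le\sigma$. Then $\E\tr e^{t\Gamma}\le q\exp(\sigma(e^{tb}-1)/b)$ for all $t>0$.
\end{fact}

\subsection{Two Lemmas on Polynomials}

Let $\mathcal H$ be the space of real mean-zero functions in $L^2(\mu)$. Its dimension is less than $2^w$. The first lemma is where the symmetry of the test is used.

\begin{lemma}\label{lem:symmetric}
Let $\lambda\in(0,1)$ and $R=\lambda^{-1/16}$. Let $f:\Sigma^m\to[0,1]$ be symmetric in its $m$ arguments, and let $\psi_1,\dots,\psi_m\in\mathcal H$. Put
\[
u=\frac1{\sqrt m}\sum_i\psi_i,\qquad \Gamma=\frac1m\sum_i\psi_i\psi_i^\top,\qquad
\sum_{j=0}^m\varphi_jz^j=\E_{y\sim\mu^{\otimes m}}\Big[f(y)\prod_i\big(1+z\psi_i(y_i)\big)\Big].
\]
If $\|\Gamma\|\le\lambda$, then $\sum_jR^j|\varphi_j|\le\exp\big(C_\lambda(1+\tr\Gamma+\|u\|^2)\big)$, where $C_\lambda$ depends only on $\lambda$.
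\end{lemma}

\begin{proof}
Let $f_j\in\mathcal H^{\otimes j}$ be the projection of $f$ onto the functions of $y_1,\dots,y_j$ that have mean zero in each argument. The projections for different $j$-sets of arguments are orthogonal. Since $f$ is symmetric, they are all copies of $f_j$, and $f_j$ is a symmetric tensor. So $\binom mj\|f_j\|^2\le1$ and $\varphi_j=\langle f_j,\Psi_j\rangle$, where $\Psi_j$ is the orthogonal projection of $\sum_{i_1<\dots<i_j}\psi_{i_1}\otimes\dots\otimes\psi_{i_j}$ onto the symmetric tensors.

Fix orthonormal coordinates on $\mathcal H$. Let $g$ have independent standard complex Gaussian coordinates, and put $\zeta_i=\psi_i^\top g$. Contracting $\Psi_j$ with $g^{\otimes j}$ gives the elementary symmetric polynomial $e_j(\zeta)$. Wick's formula gives $\E|e_j(\zeta)|^2=j!\,\|\Psi_j\|^2$. Therefore
\begin{equation}\label{eq:wick}
\varphi_j^2\le\frac{\E|e_j(\zeta)|^2}{j!\binom mj}.
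\end{equation}

Set $a=1+\|u\|^2/(\sqrt\lambda-\lambda)$ and $B=\Gamma+uu^\top/a$. Then $\|B\|\le\sqrt\lambda$ and $\tr B\le\tr\Gamma+1$. Put
\[
V=g^*Bg=\frac1m\sum_i|\zeta_i|^2+\frac{|u^\top g|^2}a .
\]
For $t\in\mathbb C$, two applications of the AM--GM inequality give
\[
\prod_i|1+t\zeta_i|^2\le\Big(1+\frac{2|t||u^\top g|}{\sqrt m}+\frac{|t|^2}m\sum_i|\zeta_i|^2\Big)^m
\le\Big(1+\frac am+|t|^2V\Big)^m\le e^a(1+|t|^2V)^m.
\]
Apply Cauchy's estimate to the coefficient of $t^j$ in $\prod_i(1+t\zeta_i)$ and optimize the radius:
\[
|e_j(\zeta)|^2\le e^aV^j\frac{m^m}{j^j(m-j)^{m-j}}=e^aV^j\binom mj\frac{p_m}{p_jp_{m-j}},\qquad p_k=\frac{k^ke^{-k}}{k!}.
\]
Here $0^0=1$. The sequence $p_k$ decreases, and $p_j\ge1/(e(j+1))$ by Stirling's bound. So \eqref{eq:wick} gives $\varphi_j^2\le e^{a+1}(j+1)\,\E V^j/j!$.

Finally, $R^4\|B\|\le\lambda^{1/4}<1$, so
\[
R^{4j}\,\frac{\E V^j}{j!}\le\E e^{R^4V}=\det(I-R^4B)^{-1}\le\exp\Big(\frac{R^4\tr B}{1-\lambda^{1/4}}\Big).
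\]
Thus $R^j|\varphi_j|\le R^{-j}\sqrt{j+1}\,\exp(O_\lambda(a+\tr B))$. Summing over $j$ proves the lemma.
\end{proof}

The second lemma estimates a polynomial at $1$ from its first few coefficients. The square root in its conclusion will turn an $L^2$ bound into an $L^4$ bound.

\begin{lemma}\label{lem:extrapolate}
For each $R>1$ there is $r\in(0,1)$ with the following property. For every $d\ge0$ there are real numbers $\alpha_0,\dots,\alpha_d$ such that
\[
\Big|\varphi(1)-\sum_{j\le d}\alpha_j\varphi_j\Big|\le\frac{r^{d}}{1-r}\sqrt M
\]
whenever $M\ge1$ and the real polynomial $\varphi(z)=\sum_j\varphi_jz^j$ satisfies $|\varphi|\le1$ on $[0,1]$ and $|\varphi|\le M$ on $\{|z|\le R\}$.
\end{lemma}

\begin{proof}
Let $\omega$ be the harmonic function on $\{|z|<R\}\setminus[0,1]$ with boundary values $0$ on the segment and $1$ on the circle. Neither boundary component is a point, so $\omega$ extends continuously to the closed disc \cite[Section 4.2]{Ran95}. The maximum principle for $\log|\varphi|$ gives $|\varphi|\le M^\omega$. By continuity, $[0,1]$ has a convex open neighborhood $\Omega$ in the disc, depending only on $R$, on which $\omega\le1/2$. So $|\varphi|\le\sqrt M$ on $\Omega$.

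Let $\tau$ map the unit disc conformally onto $\Omega$ with $\tau(0)=0$. After a rotation, $r=\tau^{-1}(1)$ lies in $(0,1)$. Write $\varphi(\tau(v))=\sum_kb_kv^k$. Cauchy's estimate gives $|b_k|\le\sqrt M$, so $\sum_{k\le d}b_kr^k$ is within $\sqrt M\,r^{d}/(1-r)$ of $\varphi(1)$. Since $\tau(0)=0$, each $b_k$ is a linear combination of $\varphi_0,\dots,\varphi_k$ with coefficients that depend only on $\tau$. Take real parts.
\end{proof}

\subsection{Truncating the Noise}

We now start on Theorem \ref{thm:upper}. Averaging $f$ over column permutations preserves both expectations and does not increase the variance. So assume that $f$ is symmetric.

If $D\ge nw$, every function has degree at most $D$. The theorem then follows from the definition of $\delta$, because noise preserves the mean of $f$ under $Q$ and does not increase its variance. Otherwise $d=\lfloor D/(4w)\rfloor$ is at most $n/4$. Let $C_0$ be a large constant, to be chosen last. If $d<C_0\kappa$, then $D/(w\kappa)\le4C_0+16$, and the theorem is trivial for large $C$. So assume
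\[
C_0\kappa\le d\le n/4 .
\]

Put $\eta=\E_\mu[L\mathbf 1_{L>n}]$ and $K=L\mathbf 1_{L\le n}/(1-\eta)$. Then $K$ is a probability density and $\eta\le\kappa/n\le1/(4C_0)$. Put $\lambda=(1+\rho)/2$. For large $C_0$,
\begin{equation}\label{eq:K}
\E_\mu K^2\le2\kappa,\qquad |\widehat K(S)|\le\frac{\rho+\eta}{1-\eta}\le\lambda\quad\text{for all }S\ne\emptyset .
\end{equation}

Generate the noise in two stages. First put each column in a set $H$ independently with probability $\eta$. Then draw the noise from $L$ conditioned on $L>n$ for the columns in $H$, and from $K$ for the others. Let $F_H(x)$ be the expectation of $f$ on the noisy copy of $x$, given $H$. It is an average of translates of $f$, so
\begin{equation}\label{eq:FH}
\E_QF_H=\E_Qf,\qquad\Var_QF_H\le\Var_Qf,\qquad\E_{T_\eps P}f=\E_H\E_PF_H .
\end{equation}
Also $\Pr[|H|>d]\le(en\eta/d)^d\le e^{-d}$.

Fix $H$ with $|H|\le d$. Number the other columns $1,\dots,m$, where $m\ge3d$. For $a\in\Sigma$, define $\psi_a\in\mathcal H$ by $\psi_a(y)=K(ay)-1$. Put
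\[
u(x)=\frac1{\sqrt m}\sum_{i\le m}\psi_{x_i},\qquad\Gamma(x)=\frac1m\sum_{i\le m}\psi_{x_i}\psi_{x_i}^\top .
\]
In the basis of characters, $\psi_a$ has coordinates $\widehat K(S)\chi_S(a)$. So \eqref{eq:K} gives $\|\psi_a\|^2\le2\kappa$ and $\tr\Gamma(x)\le2\kappa$ for all $a$ and $x$. Under $Q$ the vectors $\psi_{x_i}$ are independent and centered, and $\|\E_Q\Gamma\|\le\lambda^2$.

\begin{lemma}\label{lem:typical}
Fix $c_1>0$ depending only on $\eps$, and let $\mathcal G=\{x:\|u(x)\|^2\le c_1d,\ \|\Gamma(x)\|\le\lambda\}$. If $C_0$ is large enough, then $P(\mathcal G^c)\le2(1+\delta)2^we^{-cd/\kappa}$.
\end{lemma}

\begin{proof}
Choose $c_2\in(0,1/6]$ with $32c_2/c_1\le1/e$ and $e^{6c_2}\le\lambda^{-1/2}$. Put $k=\lfloor c_2d/\kappa\rfloor$. For $C_0\ge1/c_2$ we have $c_2d/(2\kappa)\le k\le d$. Thus \eqref{eq:transfer} applies to the nonnegative functions $\|u\|^{2k}$ and $\tr\Gamma^k$, whose column degrees are at most $2k$.

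Fact \ref{fact:kk} with $p=4k$ bounds the $L^2(Q)$ norm of $\|u\|^{2k}$ by $(32k\kappa)^k$. By Markov's inequality,
\[
P\big(\|u\|^2>c_1d\big)\le(1+\delta)\Big(\frac{32k\kappa}{c_1d}\Big)^k\le(1+\delta)e^{-k}.
\]

Next use Fact \ref{fact:chernoff} with $b=2\kappa/m$, $\sigma=\lambda^2$ and $t=2k/\lambda^2$. Since $\lambda\ge1/2$ and $m\ge3d$, we have $tb\le6c_2\le1$, and so $e^{tb}-1\le tb(1+6c_2)$. Every $s\ge0$ satisfies $s^{2k}\le(\lambda^2/e)^{2k}e^{ts}$. Hence
\[
\E_Q(\tr\Gamma^k)^2\le2^w\,\E_Q\tr\Gamma^{2k}\le4^w\big(\lambda^2e^{6c_2}\big)^{2k}\le4^w\lambda^{3k}.
\]
Therefore $P(\|\Gamma\|>\lambda)\le\lambda^{-k}\E_P\tr\Gamma^k\le(1+\delta)2^w\lambda^{k/2}$. Add the two bounds.
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Keep $H$ fixed and write $F=F_H$. For $y\in\Sigma^m$, let $f_x(y)$ be the expectation of $f$ when the columns outside $H$ equal $y$ and those in $H$ are noisy copies of the corresponding columns of $x$. Then $f_x$ is symmetric, takes values in $[0,1]$, and depends on $x$ only through the columns in $H$. Define
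\[
\varphi_x(z)=\sum_j\varphi_j(x)z^j=\E_{y\sim\mu^{\otimes m}}\Big[f_x(y)\prod_{i\le m}\big(1+z\psi_{x_i}(y_i)\big)\Big].
\]
We have $\varphi_x(1)=F(x)$. For $z\in[0,1]$ each factor $1+z\psi_{x_i}$ is a probability density, so $\varphi_x(z)\in[0,1]$.

The function $\varphi_j$ has column degree at most $j+d$. Once the columns in $H$ are fixed, it is obtained from $f_x$ by keeping the characters that are nontrivial in exactly $j$ columns, and multiplying each by $j$ coefficients $\widehat K(S)$ with $S\ne\emptyset$. So $\|\varphi_j\|_2\le\lambda^j$. Put $R=\lambda^{-1/16}$ and $M(x)=1+\sum_jR^j|\varphi_j(x)|$. Then $\|M\|_2\le C$.

By Lemma \ref{lem:extrapolate}, the function $p=\sum_{j\le d}\alpha_j\varphi_j$, which has column degree at most $2d$, satisfies
\begin{equation}\label{eq:pointwise}
|F(x)-p(x)|\le Cr^d\sqrt{M(x)}\qquad\text{for every }x.
\end{equation}
It follows that $\|F-p\|_4\le Cr^d$, and so $\|p\|_4\le C$. Since $p^2$ has column degree at most $4d$, inequality \eqref{eq:transfer} gives $\E_Pp^2\le C(1+\delta)$. Thus $\E_P(F-p)^2\le C(1+\delta)$.

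On $\mathcal G$, Lemma \ref{lem:symmetric} gives $M(x)\le C\exp(C_\lambda(2d/C_0+c_1d))$. Choose $c_1$ small, and then $C_0$ large, so that $M\le Cr^{-d}$ on $\mathcal G$. By \eqref{eq:pointwise}, Cauchy--Schwarz and Lemma \ref{lem:typical},
\[
\E_P|F-p|\le Cr^{d/2}+\sqrt{\E_P(F-p)^2\cdot P(\mathcal G^c)}\le C(1+\delta)2^we^{-cd/\kappa}.
\]
The last step uses $\kappa\ge1/4$. Now apply \eqref{eq:transfer} to $p$, and use \eqref{eq:FH} and $\|F-p\|_2\le Cr^d$:
\begin{align*}
|\E_PF-\E_Qf|&\le\delta\sqrt{\Var_Qp}+\E_P|F-p|+\E_Q|F-p|\\
&\le\delta\sqrt{\Var_Qf}+C(1+\delta)2^we^{-cd/\kappa}.
\end{align*}
Average over $H$. The sets with $|H|>d$ contribute at most $e^{-d}$, and $d\ge D/(8w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
If $\delta=O(1)$ and $D/(w^2\kappa)\to\infty$, the last term in Theorem \ref{thm:upper} is $o(1)$. So $\TV(T_\eps P,Q)\le\delta/2+o(1)$. Moreover, $\E_Qf=o(1)$ implies $\Var_Qf=o(1)$, and then $\E_{T_\eps P}f=o(1)$.
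\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scan}]
For each fixed tuple, the matrix of edges leaving it is exchangeable and has zero degree-$D$ LDA. Use Theorem \ref{thm:upper} and $\kappa\le(1+\rho^2)^w$. If the constant in the corollary is large enough, each trial accepts with probability at most $\E_Qf+O(n^{-2w})=o(n^{-w})$. There are at most $n^w$ trials.
\end{proof}

\section{Low-Degree Polynomials vs Exhaustive Search}\label{sec:lower}

We now prove the second part of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1)$, and suppose that $\kappa\ge Cw^3$. There is an $(S_w\times S_n)$-invariant distribution $P$ on $\Sigma^n$ with these properties.
\begin{itemize}
\item \textbf{Zero advantage:} any $D=\lfloor c\kappa/w^2\rfloor$ columns are independent and uniform. In particular, $\Adv_{\le D}(P,Q)=0$.
\item \textbf{Detectable after noise:} $\TV(T_\eps P,Q)\ge1-C/w$.
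\end{itemize}
\end{theorem}

We first recognize a noisy, shuffled copy of one known matrix. This is a form of correlation detection for unordered databases (see \cite{KN22}). We then match moments using a short list of matrices. A search over a list also appears in \cite[Remark 1.3]{CL26b}.

\subsection{Recognizing a Shuffled Copy}

Put $g=\min\{L/n,1\}$ and $G=g-\E_\mu g$. Then $|G|\le1$, and
\[
\E_\mu g\le1/n,\qquad\E_\mu Lg=\kappa/n,\qquad\E_\mu G^2\le\kappa/n^2 .
\]
For $x,y\in\Sigma^n$, define $U(x,y)=\sum_{i,j}G(x_iy_j)$. This score ignores the order of the columns in each argument. It is also unchanged when the same row permutation is applied to both.

\begin{lemma}\label{lem:score}
Suppose that $\kappa\ge4w$. There is a set $\mathcal R\subseteq\Sigma^n$ with $Q(\mathcal R)\ge1-2/w$ such that:
\begin{enumerate}
\item for every $x\in\mathcal R$, we have $\Pr_{Y\sim Q}[U(x,Y)\ge\kappa/2]\le e^{-c_3\kappa/w}$, where $c_3>0$ is absolute;
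\item if $X\sim Q$ and $Y$ is its noisy copy, then $\Pr[U(X,Y)<\kappa/2]\le96/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a\in\Sigma$ put $G_x(a)=\sum_iG(x_ia)$. Let $\mathcal R$ consist of those $x$ with $\E_\mu G_x^2\le w\kappa/n$ and $\max_a|G_x(a)|\le10w$. For fixed $a$ and $x\sim Q$, the value $G_x(a)$ is a sum of independent centered terms bounded by $1$, with total variance at most $\kappa/n\le1$. By Markov's inequality, the first condition fails with probability at most $1/w$. By Bernstein's inequality and a union bound over $a$, the second fails with probability at most $2^{-w}$.

For $x\in\mathcal R$ and $Y\sim Q$, the score $U(x,Y)=\sum_jG_x(Y_j)$ is a sum of independent centered terms bounded by $10w$, with total variance at most $w\kappa$. Bernstein's inequality proves the first claim.

For the second, write $Y_j=X_jz_j$. The diagonal part $\sum_jG(z_j)$ of the score has mean at least $\kappa-1\ge3\kappa/4$ and variance at most $n\E_\mu Lg^2\le\kappa$. The terms $G(X_iX_jz_j)$ with $i\ne j$ are centered. Two of them are orthogonal unless they have the same set $\{i,j\}$, since otherwise some uniform column of $X$ occurs in only one of them. So their sum has variance at most $2n^2\E_\mu G^2\le2\kappa$. Hence $\Var U\le6\kappa$, and Chebyshev's inequality applies.
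\end{proof}

\subsection{Matching Moments with a Short List}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\pi(x)=\mathbf 1_{\mathcal R}(x)\Pr[U(x,Y)\ge\kappa/2]$, where $Y$ is a noisy copy of $x$. Lemma \ref{lem:score} gives $\E_Q\pi\ge1-C/w$.

Let $\mathcal V$ be the space of column-symmetric functions of column degree at most $D$. It is spanned by symmetrized characters, each specified by $D$ possibly empty subsets of $[w]$. So $\dim\mathcal V\le2^{wD}$. By Carath\'eodory's theorem, there is a distribution $P_0$ on at most $2^{wD}+2$ matrices that gives the same expectation as $Q$ to $\pi$ and to every function in $\mathcal V$. Let $P$ be the law of a sample from $P_0$ after uniformly random row and column permutations.

Let $p$ have column degree at most $D$, and let $\bar p\in\mathcal V$ be its average over $S_w\times S_n$. Then $\E_Pp=\E_{P_0}\bar p=\E_Q\bar p=\E_Qp$. This is the first property.

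For the second, accept $y$ if $U(\sigma x,y)\ge\kappa/2$ for some $x\in\mathcal R\cap\operatorname{supp}P_0$ and some row permutation $\sigma$. Under $T_\eps P$, this test accepts with probability at least $\E_{P_0}\pi\ge1-C/w$. Under $Q$, it accepts with probability at most
\[
w!\,(2^{wD}+2)\,e^{-c_3\kappa/w}\le3e^{-c_3\kappa/(2w)}\le C/w,
\]
provided that $wD\le c_3\kappa/(4w)$ and $w^2\le c_3\kappa/(4w)$. Both hold for suitable constants in the statement.
\end{proof}

\subsection{Evaluating the Critical Degree}

\begin{lemma}\label{lem:kappa}
Let $\kappa^*=\min_{1\le s\le2}n^{2-s}2^{w\Lambda(s)}$. Then $\eps\kappa^*/(4w)\le\kappa\le\kappa^*$.
\end{lemma}

\begin{proof}
Let $s$ attain the minimum, and let $\nu$ have density proportional to $L^s$ with respect to $\mu$. Since $\E_\mu L^s=2^{w\Lambda(s)}$,
\[
\kappa=\kappa^*\,\E_\nu e^{\ell(\ln(L/n))},\qquad\ell(v)=\min\{(2-s)v,\,(1-s)v\}.
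\]
The function $\ell$ is nonpositive, which gives the upper bound.

The derivative of $\ln(n^{2-s}\E_\mu L^s)$ in $s$ is $\Delta=\E_\nu\ln(L/n)$. By minimality, $\Delta=0$ if $1<s<2$, while $\Delta\ge0$ if $s=1$ and $\Delta\le0$ if $s=2$. In each case $\ell(\Delta)=0$. Under $\nu$, the number of coordinates equal to $+1$ is binomial. With probability at least $1/(w+1)$ it equals a mode, which is within $1$ of its mean. In that event $|\ln(L/n)-\Delta|\le\ln\frac{1+\rho}{1-\rho}$. Since $\ell$ is $1$-Lipschitz, $\kappa/\kappa^*\ge\frac{1-\rho}{(1+\rho)(w+1)}\ge\frac{\eps}{4w}$.
\end{proof}

The function $\Lambda$ vanishes at $1$ and increases on $[1,2]$, so $\kappa^*\ge\min\{\sqrt n,\,2^{w\Lambda(3/2)}\}$. If $w\to\infty$ and $w=O(\log n)$, it follows that $\kappa\ge2^{\Omega(w)}$. Theorem \ref{thm:lower} then applies, and this completes the proof of Theorem \ref{thm:main}.

\section{Low-Degree Polynomials vs Row Correlations}\label{sec:efficient}

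It remains to prove Theorem \ref{thm:main-efficient}.

\begin{theorem}\label{thm:efficient}
Fix $A>1$ and $\gamma\in(0,1)$, and let $w=\lceil\log^\gamma n\rceil$. There are a constant $\eps_0>0$ and $(S_w\times S_n)$-invariant distributions $P$ on $\Sigma^n$ with these properties.
\begin{itemize}
\item \textbf{Vanishing advantage:} $\Adv_{\le D}(P,Q)=n^{-\omega(1)}$ for $D=\lceil\log^An\rceil$.
\item \textbf{Efficiently detectable after noise:} a deterministic algorithm that runs in time $n^{1+o(1)}$ distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$, for every $\eps\le\eps_0$.
\end{itemize}
\end{theorem}

\subsection{The Planted Distribution}

We use the binary codes from the non-symmetric counter-example of \cite{HW21}, and a classical coupling.

\begin{fact}[Guruswami, in \cite{Shp09}; see also \cite{HW21}]\label{fact:code}
There are a constant $\zeta\in(0,1/8)$ and a family of binary linear codes, whose lengths form an infinite geometric progression, with the following property. The code of length $N$ has dual distance greater than $\zeta N$, and it can be uniquely decoded from $2\zeta N$ errors in time polynomial in $N$.
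\end{fact}

\begin{fact}[Tusn\'ady's inequality \cite{BM89}]\label{fact:tusnady}
Let $B_m$ be a nondecreasing function that maps a standard Gaussian to a variable distributed as a sum of $m$ independent uniform signs. Then $|B_m(g)-\sqrt m\,g|\le2+g^2$.
\end{fact}

Fix an integer $t>(A+1)/\gamma$. Let $N$ be the largest length in Fact \ref{fact:code} with $N\le\binom{w-1}t$. Let $\mathcal S$ consist of the first $N$ subsets of $[w-1]$ of size $t$, in lexicographic order. View the code as a subset of $\{\pm1\}^{\mathcal S}$, and put $q=2^{w-1}$. Then
\[
N=\Theta(w^t),\qquad D\log n=o(N),\qquad DN=q^{o(1)},\qquad q\cdot w!=n^{o(1)} .
\]

\begin{definition}[Planted distribution]\label{def:planted}
Given $\sigma\in\{\pm1\}^{\mathcal S}$, sample a matrix $X$ as follows.
\begin{enumerate}
\item Draw independent standard Gaussians $u_S$ for all $S\subseteq[w-1]$. For $S\in\mathcal S$, replace $u_S$ by $\sigma_S|u_S|$.
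\item For $a\in\{\pm1\}^{w-1}$, put $g_a=q^{-1/2}\sum_Su_S\chi_S(a)$.
\item Draw independent uniform $a_1,\dots,a_n\in\{\pm1\}^{w-1}$. Let $n_a$ be the number of $j$ with $a_j=a$.
\item Independently for each $a$, choose the signs $(b_j)_{j:a_j=a}$ uniformly among those with sum $B_{n_a}(g_a)$. Column $j$ of $X$ is $(a_j,b_j)$.
\end{enumerate}
Let $P_0$ be the law of $X$ when $\sigma$ is a uniform codeword. Let $P$ be its law after a uniformly random row permutation.
\end{definition}

The first step is the Boolean-to-Gaussian embedding used in \cite{BHJK25}. The distribution $P_0$ is exchangeable, so $P$ has the required symmetry. If $\sigma$ is instead uniform on all of $\{\pm1\}^{\mathcal S}$, then the $g_a$ are independent standard Gaussians, and $X$ has law exactly $Q$.

\subsection{Low-Degree Indistinguishability}

\begin{lemma}\label{lem:lda}
For large $n$, we have $\Adv_{\le D}(P,Q)\le2^{-N}$.
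\end{lemma}

\begin{proof}
Averaging over row permutations does not increase the LDA, so we work with $P_0$. Fix a nonconstant multilinear monomial $\chi$ of degree at most $D$, and condition on $a_1,\dots,a_n$. Let $J$ be the set of values $a_j$ over the columns $j$ that $\chi$ involves, so $|J|\le D$. The expectation of $\chi$ given $g$ is a function of $g_J$ bounded by $1$.

Put $v=(u_S)_{S\in\mathcal S}$. Let $O$ be the $J\times\mathcal S$ matrix with entries $q^{-1/2}\chi_S(a)$, so $\|O\|^2\le DN/q\le1/2$. Given $v$, the vector $g_J$ is Gaussian with mean $Ov$ and covariance $I-OO^\top$. Put $h=(I-OO^\top)^{-1/2}Ov$. Then, for a standard Gaussian vector $\xi$ and a function $\Phi$ with $|\Phi|\le1$ that does not depend on $v$,
\[
\E[\chi\mid v]=\E_\xi\Big[\Phi(\xi)\,e^{\langle h,\xi\rangle-\|h\|^2/2}\Big]=\sum_{k\ge0}\Phi_k(v).
\]
Here $\Phi_k$ comes from the degree-$k$ Hermite component of the exponential, which has $L^2$ norm $\|h\|^k/\sqrt{k!}$. So $\Phi_k$ is a homogeneous polynomial of degree $k$ in $v$, and
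\[
|\Phi_k(v)|\le(2DN/q)^{k/2}\,\|v\|^k/\sqrt{k!}.
\]

For $k\le\zeta N$, the dual distance ensures that $\E\Phi_k(v)$ is the same for a uniform codeword as for a uniform $\sigma$. In both cases $\|v\|^2$ is chi-squared with $N$ degrees of freedom, so $\E\|v\|^k\le(N+2k)^{k/2}$. For $k>\zeta N$ this gives $\E|\Phi_k(v)|\le(O(DN/q))^{k/2}\le q^{-k/3}$.

Sum over $k$ and average over $a_1,\dots,a_n$. Since $\E_Q\chi=0$, we get $|\E_{P_0}\chi|\le4q^{-\zeta N/3}$. The squared LDA is the sum of $(\E_{P_0}\chi)^2$ over at most $(nw+1)^D=2^{o(N)}$ monomials. As $q\to\infty$, the lemma follows.
\end{proof}

\subsection{Efficient Distinguishing Algorithm}

For $S\in\mathcal S$, define the row correlation $Z_S(y)=n^{-1/2}\sum_j\chi_{S\cup\{w\}}(y_j)$. The algorithm tries all $w!$ orders of the rows. For each order it computes the signs of $(Z_S)_{S\in\mathcal S}$, counting $0$ as positive, and runs the decoder on them. It accepts if one of these sign vectors is within distance $\zeta N$ of a codeword. The running time is $n^{1+o(1)}$.

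\begin{lemma}\label{lem:alg}
Let $\eps\le\eps_0=\zeta^3/(100(t+1))$. The algorithm accepts with probability $o(1)$ under $Q$, and with probability $1-o(1)$ under $T_\eps P$.
\end{lemma}

\begin{proof}
In Definition \ref{def:planted}, let $\mathcal E$ be the event that $|u_S|\le\log n$ for all $S$ and $|n_a-n/q|\le n^{0.6}$ for all $a$. For every $\sigma$, it fails with probability $n^{-\omega(1)}$. On $\mathcal E$ we have $|g_a|\le n^{o(1)}$, so Fact \ref{fact:tusnady} gives $|B_{n_a}(g_a)-\sqrt{n/q}\,g_a|\le n^{0.1+o(1)}$. By Fourier inversion,
\begin{equation}\label{eq:Z}
Z_S(X)=n^{-1/2}\sum_aB_{n_a}(g_a)\chi_S(a)=u_S+O(n^{-1/3})\qquad\text{for all }S\in\mathcal S .
\end{equation}

\paragraph{Null case}
Fix a row order. The reordered input has law $Q$, so we may generate it by Definition \ref{def:planted} with a uniform $\sigma$. By \eqref{eq:Z}, its sign vector equals $\sigma$ except with probability $O(Nn^{-1/3})$. The Hamming balls of radius $2\zeta N$ around the codewords are disjoint. So the balls of radius $\zeta N$ cover a fraction $2^{-\Omega(N)}=n^{-\omega(1)}$ of the cube. A union bound over the $n^{o(1)}$ orders proves the first claim.

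\paragraph{Planted case}
Consider the order that undoes the row permutation. Condition on an outcome of Definition \ref{def:planted} in $\mathcal E$, and let $Y$ be the noisy copy of $X$. Put $W=Z(Y)-\rho^{t+1}Z(X)$. Then $W=n^{-1/2}\sum_j\xi_j$, where the $\xi_j$ are independent centered vectors, one for each column, with $\|\xi_j\|^2\le4N$. The covariance matrix $\Theta$ of $W$ has entries
\[
\Theta_{S,S'}=\big(\rho^{|S\triangle S'|}-\rho^{2t+2}\big)\cdot\frac1n\sum_an_a\chi_{S\triangle S'}(a).
\]
The diagonal entries are at most $(2t+2)\eps_0$, and the others are $O(n^{-1/3})$. Separating the terms $\|\xi_j\|^2$ from the terms $\langle\xi_i,\xi_j\rangle$ with $i\ne j$ gives
\[
\Var\|W\|^2\le16N^2/n+2\|\Theta\|_F^2=O(N).
\]
So $\|W\|^2\le\zeta^3N/40$ with probability $1-o(1)$.

The magnitudes $|u_S|$ are independent, and each is at most $\zeta/2$ with probability less than $0.4\zeta$. So with probability $1-o(1)$, at most $\zeta N/2$ sets $S\in\mathcal S$ have $|u_S|\le\zeta/2$. For any other $S$, \eqref{eq:Z} and $\rho^{t+1}\ge0.99$ show that the sign of $Z_S(Y)$ can differ from $\sigma_S$ only if $|W_S|\ge\zeta/4$. At most $16\|W\|^2/\zeta^2\le\zeta N/2$ sets satisfy this. Hence the sign vector is within distance $\zeta N$ of the codeword $\sigma$, and the algorithm accepts.
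\end{proof}

Lemmas \ref{lem:lda} and \ref{lem:alg} prove Theorem \ref{thm:efficient}.

\end{document}
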